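# Limits of multiplicative bias correction for Birnbaum–Saunders Student-t kernel density estimators with heavy tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Jones–Linton–Nielsen multiplicative bias correction, applied a fixed number of times to the Birnbaum–Saunders Student-$t$ kernel estimator with $\nu>2$ degrees of freedom. The density is smooth and positive, and decays like a power at zero and at infinity. The bandwidth $h$ is nonrandom, with $h\log n\to0$ and $nh^{1/2}\to\infty$. First, we find the exact threshold on $\nu$ below which one correction cannot attain the mean integrated squared error (MISE) rate $n^{-8/9}$. Second, we take $\nu\ge4$ and consider bandwidths whose nominal squared bias is $O(n^{-8/9})$. Let $\alpha$ be the larger of the two tail indices of the data. If $\alpha\le\nu$, every further correction improves the rate. If $\alpha>\nu$, no fixed number of corrections improves on $n^{-2/(2+1/\nu-1/\alpha)}$, and finitely many corrections attain this rate. Additive correction with the same kernel has no such limit.

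*AMS subject classifications:* 62G07, 62G20.

*Keywords:* Generalized Birnbaum–Saunders kernel; Heavy tailed data; Lower bound; Multiplicative bias correction.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from an unknown density $f$ on $(0,\infty)$. An asymmetric kernel estimator of $f$ has the form
$$\hat f_1(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\tag{1}$$
where the density $K_{x,h}$ concentrates at $x$ as $h\to0$. Gamma kernels were introduced by Chen (2000), Birnbaum–Saunders (BS) kernels by Jin and Kawczak (2003), and generalized BS kernels by Marchant, Bertin, Leiva, and Saulo (2013). The last family contains the BS Student-$t$ (BS-$t$) kernel.

The multiplicative bias correction (MBC) of Jones, Linton, and Nielsen (1995), denoted JLN, was carried over to asymmetric kernels by Hirukawa (2010) and Hirukawa and Sakudo (2014). Igarashi and Kakizawa (2020) re-examined the variance of such estimators. Repeating the correction is a known idea, closely related to the boosting algorithm of Di Marzio and Taylor (2004). The work closest to ours is Zougab and Adjabi (2016). They applied MBC to generalized BS kernels for heavy tailed data, and gave expansions with bias $O(h^2)$ and optimal MISE of order $n^{-8/9}$.

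Our aim is to determine how far that rate can be improved with the BS-$t$ kernel. The usual expansions in kernel moments cannot answer this question, because the kernel has only finitely many moments. The answer turns out to depend on the tails of $f$. The JLN factor $n^{-1}\sum_iK_{x,h}(X_i)/\hat f_1(X_i)$ is a quadrature formula for $\int K_{x,h}=1$, of the kind studied by Delyon and Portier (2016). It misses kernel mass where the pilot estimate is far above $f$, and also where the observations are sparse. Further corrections reduce the first loss, but they cannot remove the second. We obtain the exact optimal rates that result from these two losses. To our knowledge, both the lower bounds and the matching upper bounds are new.

Section 2 describes the kernel and the class of densities. Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5, and Section 6 closes the paper.

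## 2. A short review on the BS-t kernel and power tails

### 2.1. BS-t kernel

Fix $\nu>2$, put $s=\nu/2$, and let $\varphi(z)\propto(1+z^2/\nu)^{-(\nu+1)/2}$ be the Student density. The BS-$t$ kernel is
$$K_{x,h}(y)=\varphi\left(\frac{\sqrt{y/x}-\sqrt{x/y}}{\sqrt h}\right)\frac1{2\sqrt h}\left(\frac1{\sqrt{xy}}+\sqrt{\frac x{y^3}}\right),\qquad x,y>0.\tag{2}$$

### 2.2. Densities with power tails

We write $A\asymp B$ when $A/B$ stays between two positive constants. A density has tail indices $\alpha_-$ and $\alpha_+$ if
$$f(x)\asymp x^{\alpha_--1}\ \text{ on }(0,1],\qquad f(x)\asymp x^{-\alpha_+-1}\ \text{ on }[1,\infty).$$
The Burr, log-logistic and beta prime densities are examples. We set
$$\gamma_-=\alpha_--1,\qquad\gamma_+=\alpha_++1,\qquad\alpha=\max(\alpha_-,\alpha_+),\qquad\gamma=\max(\gamma_-,\gamma_+).$$

## 3. Iterated MBC for BS-t density estimators

### 3.1. Estimators

Let $\hat f_0=1$ and
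$$\hat f_{j+1}(x)=\hat f_j(x)\,\frac1n\sum_{i=1}^n\frac{K_{x,h}(X_i)}{\hat f_j(X_i)},\qquad j\ge0.\tag{3}$$
Then $\hat f_1$ is (1), and $\hat f_2$ is the JLN estimator of Zougab and Adjabi (2016). Formal expansion suggests that $\hat f_m$ has bias of order $h^m$, which we call its nominal bias. Throughout, $m\ge2$ is fixed.

### 3.2. Asymptotic properties

With $t_+=\max(t,0)$, $1/0=\infty$ and $h^\infty=0$, define
$$p_j=s+\sum_{i=1}^{j-1}\frac{s^2}{(\gamma-is)_+}\quad(j\ge1),\qquad p_*=s+\frac{2s^2}{(\alpha-2s)_+}.$$
We use the following assumptions.

**A1.** The density $f$ has tail indices $\alpha_->1$ and $\alpha_+>0$. It is infinitely differentiable, and $|x^lf^{(l)}(x)|\le C_lf(x)$ for all $l\ge1$ and $x>0$.

**A2.** The bandwidth $h=h(n)$ is nonrandom, $h\log n\to0$ and $nh^{1/2}\to\infty$.

**A3.** Either (a) $p_j\ge j$ for all $1\le j<m$, or (b) $\nu\ge4$ and $h^{2m}=O(n^{-8/9})$.

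The condition $\alpha_->1$ says that $\int f(x)x^{-1}dx$, which appears in the usual integrated variance, is finite. Condition A3(a) does not involve $h$, and it always holds for $m=2$. Condition A3(b) asks that the nominal squared bias not exceed the rate we wish to improve.

**Theorem 1.** *Assume A1–A3, and put*
$$\mathcal R_m=h^{2m}+h^{2p_m}+\frac{h^\nu}{(nh^{1/2})^{\nu/\alpha}}+\frac1{nh^{1/2}}.\tag{4}$$

*(i) For all $0<x_0<x_1<\infty$,*
$$\liminf_{n\to\infty}\ \mathcal R_m^{-1}\,\mathbb E\int_{x_0}^{x_1}\{\hat f_m(x)-f(x)\}^2dx>0.$$

*(ii) Suppose that $m=2$, or that the third term of (4) is at most a constant times the fourth. Then*
$$\mathrm{MISE}(\hat f_m):=\mathbb E\int_0^\infty\{\hat f_m(x)-f(x)\}^2dx\asymp\mathcal R_m.$$

**Proof.** See Section 5.5.

The two middle terms of (4) are the two losses described in the introduction. The third term does not depend on $m$. Both terms originate in the tails, but by (i) they affect the error on every interval.

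### 3.3. Optimal rates and choice of bandwidth

**Theorem 2.** *Assume A1, and let $m=2$ or $\nu\ge4$. Put $Q=\min(m,p_m,p_*)$. Every bandwidth sequence satisfying A2 and A3 has*
$$\liminf_{n\to\infty}n^{4Q/(4Q+1)}\,\mathrm{MISE}(\hat f_m)>0.$$
*The bandwidth $h=n^{-2/(4Q+1)}$ satisfies A2 and A3, and gives $\mathrm{MISE}(\hat f_m)\asymp n^{-4Q/(4Q+1)}$.*

We call $n^{-4Q/(4Q+1)}$ the optimal rate of $\hat f_m$. Optimality is always among bandwidths satisfying A2 and A3.

**Corollary 1.** *Assume A1 and $\nu>2$. The optimal rate of $\hat f_2$ is $n^{-8/9}$ if and only if $\nu\ge4\gamma/(\gamma+2)$. Otherwise it is the slower rate $n^{-2/\{2+1/\nu-1/(2\gamma)\}}$.*

**Corollary 2.** *Assume A1 and $\nu\ge4$.*

*(i) If $\alpha\le\nu$, the optimal rate of $\hat f_m$ is $n^{-4m/(4m+1)}$ for every $m\ge2$.*

*(ii) If $\alpha>\nu$, no $\hat f_m$ has an optimal rate faster than*
$$n^{-2/(2+1/\nu-1/\alpha)}.\tag{5}$$
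*This rate is attained for every $m\ge\max\{4,\ \nu\alpha/(2\alpha-2\nu)\}$.*

The limit (5) comes from the multiplicative form of the correction. For comparison, consider additive correction, or twicing (Stuetzle & Mittal, 1979), defined by $\tilde f_0=0$ and
$$\tilde f_{j+1}(x)=\tilde f_j(x)+\hat f_1(x)-\int_0^\infty K_{x,h}(y)\tilde f_j(y)\,dy.$$
The standard argument for twicing gives the following bound.

**Proposition 1.** *Under A1 and A2, and for every $\nu>2$, the MISE of $\max(\tilde f_m,0)$ is $O\{h^{2m}+(nh^{1/2})^{-1}\}$.*

Theorem 2, its corollaries and Proposition 1 are proved in Section 5.6.

## 4. Examples

Consider two densities satisfying A1:

(a) the Burr density $f(x)=3x^2(1+x^3)^{-2}$, with $\alpha=3$ and $\gamma=4$;

(b) the beta prime density $f(x)=660x^2(1+x)^{-13}$, with $\alpha=10$ and $\gamma=11$.

Zougab and Adjabi (2016) used density (a) and the value $\nu=5$ in their simulations. For $\nu=5$ and $\gamma\le15$, we have $p_2\ge3$, $p_3>3.6$ and $p_4>4.4$, and all later summands in $p_j$ exceed one. Hence A3(a) holds for every $m$, and the rates in Table 1 are optimal among all bandwidths satisfying A2.

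**Table 1.** Optimal MISE rates with the BS-$t$ kernel, $\nu=5$.

| Density | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| (a) | $n^{-8/9}$ | $n^{-12/13}$ | $n^{-16/17}$ | $n^{-4m/(4m+1)}$ |
| (b) | $n^{-8/9}$ | $n^{-12/13}$ | $n^{-16/17}$ | $n^{-20/21}$ |

For density (b) and $\nu=3$, Corollary 1 gives the optimal JLN rate $n^{-132/151}$, which is slower than $n^{-8/9}$. This density has four bounded continuous derivatives. Thus the MISE expansion (15) of Zougab and Adjabi (2016) does not hold for all $\nu>2$, although it involves no moment of the generator beyond the second. On the other hand, a fourth moment is not necessary for the rate $n^{-8/9}$. For density (a), that rate holds exactly when $\nu\ge8/3$.

Finally, density (a) satisfies A3(a) for all $m$ when $\nu\ge4$. By Theorem 1(i), a bandwidth that satisfies A2 but is excluded by A3(b) fails to give even the rate $n^{-8/9}$ for this density.

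## 5. Proofs

### 5.1. Preliminaries

Throughout, $n$ is large, and the positive constants $c,C$ do not depend on $n$, the sample or the location. Put
$$b=h^{1/2},\qquad L=\log(1/h),\qquad\epsilon=(nb)^{-1/2},\qquad\lambda=h^s(nb)^{-s/\alpha},$$
$$\delta=\epsilon+\lambda,\qquad r=h^m+h^{p_m}+\delta.$$
Then $r^2\asymp\mathcal R_m$. Since $s>1$, we have $h^sL=o(h)$ and $h^s\log n\to0$.

We work on the logarithmic scale. Let $U_i=\log X_i$, $F(u)=f(e^u)$ and $\hat F_j(u)=\hat f_j(e^u)$. An index $\pm$ refers to the half-line $\pm u\ge0$. By A1,
$$|F^{(l)}|\le CF,\qquad F(u)\asymp e^{-\gamma_\pm|u|},\qquad e^uF(u)\asymp e^{-\alpha_\pm|u|},$$
and $e^uF(u)$ is the density of $U_i$. When an argument is the same on both half-lines, we give it for $u\ge0$ and omit the superscript $+$.

By (2), $K_{e^u,h}(e^v)=e^{-v}k(v-u)$, where
$$k(w)=b^{-1}\cosh(w/2)\,\varphi\{2\sinh(w/2)/b\}$$
is a symmetric probability density. This formula gives, for a constant $A>0$,
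$$\begin{aligned}&k(w)\asymp b^{-1}(1+|w|/b)^{-\nu-1},\qquad|k'|\le Ck/b&&(|w|\le2),\\&k(w)=Ah^se^{-s|w|}\{1+O(e^{-|w|})\}\asymp h^se^{-s|w|},\qquad|k'|\le Ck&&(|w|\ge1/2).\end{aligned}\tag{6}$$
In particular, $k(w)\ge ch^se^{-s|w|}$ everywhere. With $\sigma^2=\nu/(\nu-2)$, dominated convergence gives
$$\int_{-1}^1w^2k(w)\,dw=\sigma^2h+o(h),\qquad\int_{-1}^1|w|^3k(w)\,dw=o(h).\tag{7}$$

Let $K$ denote convolution with $k$. We identify a function with the measure having that density. Define
$$\mu=\frac1n\sum_ie^{-U_i}\delta_{U_i},\qquad\rho_j=\mu/\hat F_j,$$
where $\delta_{U_i}$ is the unit mass at $U_i$. Then $\mathbb E\mu=F$, and (3) becomes $\hat F_{j+1}=\hat F_jK\rho_j$. The deterministic counterparts are $F_0=1$, $R_j=F/F_j$ and $F_{j+1}=F_jKR_j$. Thus
$$\rho_{j+1}=\rho_j/K\rho_j,\qquad R_{j+1}=R_j/KR_j.$$

Write $Tg(u)=\int e^{-s|u-v|}g(v)\,dv$. Call $g>0$ *tempered* if $g(u)\asymp g(v)$ whenever $|u-v|\le1$. For tempered $g$, (6), (7) and Taylor's formula give
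$$Kg\asymp g+h^sTg,\qquad|(1-K)\psi|\le C(hg+h^sTg)\quad\text{if }|\psi|,|\psi''|\le g.\tag{8}$$
Let $\chi_{\kappa,a}(u)=\min\{1,e^{\kappa(u-a)}\}$. Direct integration gives
$$\begin{aligned}&T\chi_{\kappa,a}\le C\chi_{s,a}&&\text{if }\kappa>s,\\&Tg\le C(Mg+e^{-M})&&\text{if }M\ge1,\ 0<g\le C\text{ and }\log g\text{ is }s\text{-Lipschitz}.\end{aligned}\tag{9}$$
A *cell* is an interval of length $b$. For a tempered function $g$ and a cell $I$, $g_I$ denotes the value of $g$ at the midpoint of $I$.

### 5.2. A bound on the weights

The next lemma shows that the weights cannot compensate for missing mass by putting excess mass elsewhere.

**Lemma 1.** *Let $j\ge1$.*

*(i) We have $\rho_j(I)\le Cb$ for every cell $I$, and $K\rho_j\le C$.*

*(ii) For each fixed $\theta>0$, we have $\rho_j(J)\le\theta+o(1)$, uniformly over samples and intervals $J$ of length $\theta$.*

**Proof.** On $I$ we have $K\rho_{j-1}\ge c\rho_{j-1}(I)/b$, so $\rho_j(I)\le Cb$. Summing over cells gives $K\rho_j\le C$.

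For (ii), we use the maximum diversity theorem of Leinster and Meckes (2016; Theorem 6.1 of the arXiv version), with orders 0 and 2. For a symmetric matrix $S$ with positive entries, it states that
$$\sup_\pi\sum_i\frac{\pi_i}{(S\pi)_i}=\sup_\pi\frac1{\pi^{\top}S\pi},$$
where $\pi$ ranges over probability vectors.

First let $\theta\le1$. For $|w|\le\theta$ we have $k(w)\ge(1+\theta^2)^{-\nu-1}b^{-1}\varphi(w/b)$. Take $S_{il}=b^{-1}\varphi\{(U_i-U_l)/b\}$, indexed by the observations in $J$. Discarding the other observations from $K\rho_{j-1}$ and applying the theorem, we get
$$\rho_j(J)\le(1+\theta^2)^{\nu+1}\sup_\pi(\pi^\top S\pi)^{-1}.$$
The form $\langle\pi,\pi'\rangle=\iint b^{-1}\varphi\{(u-v)/b\}\,\pi(du)\pi'(dv)$ is positive semidefinite, because $\varphi$ is a normal scale mixture. Let $\pi'$ be Lebesgue measure on the $\sqrt b$-neighbourhood of $J$. Then $\langle\pi',\pi'\rangle\le\theta+2\sqrt b$, and $\langle\pi,\pi'\rangle\ge1-o(1)$ for every probability measure $\pi$ on $J$. By the Cauchy–Schwarz inequality, $(\pi^\top S\pi)^{-1}\le\theta+o(1)$. Dividing a given interval into arbitrarily short pieces of fixed length proves (ii). □

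### 5.3. The deterministic iteration

Put $\kappa_j^\pm=\gamma_\pm-js$ and $a_0^\pm=0$. For $j\ge1$, let $a_j^\pm=a_{j-1}^\pm+sL/\kappa_j^\pm$ if $\kappa_j^\pm>0$, and $a_j^\pm=\infty$ otherwise. Then
$$\max_\pm\,h^se^{-sa_{j-1}^\pm}=h^{p_j}.\tag{10}$$
For $j\ge1$ with $\kappa_j^\pm>0$, define on the whole line
$$\tau_j^\pm(u)=\begin{cases}h^s\chi_{s,a_{j-1}^\pm}(\pm u),&\pm u\le a_{j-1}^\pm,\\\chi_{\kappa_j^\pm,a_j^\pm}(\pm u),&\pm u\ge a_{j-1}^\pm.\end{cases}$$
If $\kappa_j^\pm\le0$, put $\tau_j^\pm=0$. Finally, let
$$D_j=1-R_j,\qquad E_0=1,\qquad E_{j+1}=hE_j+\tau_{j+1}^++\tau_{j+1}^-,\qquad\beta_j=E_j(0).$$

**Lemma 2.** *(i) For fixed $j,l\ge0$, we have $|R_j^{(l)}|\le CR_j$, and on each half-line*
$$R_j(u)\asymp\begin{cases}\exp\{-\kappa_j(|u|-a_j)_+\},&\kappa_j>0,\\(1+h^s|u|)^{-1},&\kappa_j=0,\\1,&\kappa_j<0.\end{cases}$$
*Moreover, $KR_j(u)\asymp h^se^{-s(|u|-a_j)}$ for $|u|\ge a_{j+1}$.*

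*(ii) For fixed $j\ge1$, $l\ge0$ and $N>0$, we have $h^sTE_j\le CE_{j+1}$, and $|D_j^{(l)}(u)|\le CE_j(u)$ for $|u|\le NL$.*

**Proof.** (i) We use induction, the case $j=0$ being A1. The derivative bounds are preserved because $K$ is positive and commutes with differentiation. By (8),
$$1/R_{j+1}\asymp1+h^sTR_j/R_j.$$
If $0\le u<a_j$, then $TR_j(u)\le CR_j(u)$, so $R_{j+1}(u)\asymp1$. If $t=u-a_j\ge0$, integration gives
$$\frac{TR_j(u)}{R_j(u)}\asymp\begin{cases}e^{\kappa_{j+1}t},&\kappa_j>s,\\1+t,&\kappa_j=s,\\1,&\kappa_j<s.\end{cases}\tag{11}$$
The assertions follow from the definition of $a_{j+1}$ and the fact that every finite $a_j$ is $O(L)$.

(ii) In $E_j=h^j+\sum_{i\le j,\pm}h^{j-i}\tau_i^\pm$, replace each $\tau_i^\pm$ having $\kappa_i^\pm>s$ by the smaller function $h^s\chi_{s,a_{i-1}^\pm}(\pm u)$. The result $E_j^\circ$ has an $s$-Lipschitz logarithm and satisfies $h^j\le E_j^\circ\le E_j$. Also,
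$$E_j(u)\le E_j^\circ(u)+\sum_{1\le i\le j,\ \pm:\ \kappa_i^\pm>s}h^{j-i}\chi_{\kappa_i^\pm,a_i^\pm}(\pm u).\tag{12}$$
By (9), $h^sTE_j^\circ\le Ch^sLE_j\le ChE_j$. The operator $h^sT$ maps the $i$th summand of (12) to at most $Ch^{j-i}\tau_{i+1}^\pm$. Hence $h^sTE_j\le CE_{j+1}$.

Now let $0\le u\le NL$, and use induction with
$$D_{j+1}=\frac{(1-K)D_j}{KR_j}=\frac{(K-1)R_j}{KR_j}.\tag{13}$$
Suppose that $u\ge a_j$, which covers $j=0$. The second expression, (8) and (11) give $|D_{j+1}^{(l)}(u)|\le C\{h+\tau_{j+1}(u)\}$. This suffices because $E_j(u)\ge1$.

Suppose that $u<a_j$. Then $KR_j(u)\asymp1$. Apply (8) to the first expression, using the induction hypothesis on $|v|\le(N+j+1)L$. The remaining $v$ contribute $O(h^{j+1})$, since all derivatives of $D_j$ are bounded. Thus
$$|D_{j+1}^{(l)}(u)|\le C\{hE_j(u)+h^sTE_j(u)\}\le CE_{j+1}(u).\qquad\square$$

For fixed $u$ and $j\ge1$, Lemma 2 shows that $KR_j(u)\to1$ and that the derivatives of $KR_j$ at $u$ tend to zero. Hence (7) and (13) give
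$$D_{j+1}^{(l)}(u)=-\frac{\sigma^2h}2D_j^{(l+2)}(u)-\int_{|v-u|>1}k(v-u)D_j^{(l)}(v)\,dv+o(\beta_{j+1}).\tag{14}$$
Similarly, $D_1^{(l)}(u)=\frac12\sigma^2h\,(F''/F)^{(l)}(u)+o(h)$.

### 5.4. The random iteration

Let $d^\pm=\log(nb)/\alpha_\pm$. The expected number of observations in a cell at $u$ is of order $e^{\alpha_\pm(d^\pm-|u|)}$, and $\lambda=\max_\pm h^se^{-sd^\pm}$. Define
$$\omega(u)=\min\{h^{-s},e^{(\gamma_\pm-s)_+|u|}\},\qquad\eta(u)=\delta\omega(u)+\sum_\pm\left\{\chi_{\alpha_\pm/2,d^\pm}(\pm u)+h^s\chi_{s,d^\pm}(\pm u)\right\}.$$
The function $\eta$ is tempered, $\eta(0)\asymp\delta$, and $\eta\ge1$ outside $(-d^-,d^+)$. Also, $\eta(v)\le C\eta(u)$ when $v$ lies between $0$ and $u$. From $h^s\omega\le1$ and (9) with $M=\log n$, we get the first of the following bounds, and it implies the other two:
$$h^sT\eta\le C\eta,\qquad K\eta\le C\eta,\qquad h^se^{-s|u|}\eta(u)\le C\delta.\tag{15}$$

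Put
$$Y_j=\frac{K\rho_j}{KR_j}-1,\qquad Z_j(u)=\min\Big\{1,\sup_{|v-u|\le b}|Y_j(v)|\Big\},\qquad\xi_j=\frac{\hat F_j}{F_j}=\prod_{i<j}(1+Y_i).$$
Then $\min(1,|\xi_j-1|)\le C\sum_{i<j}Z_i(u)$ on $[u-b,u+b]$.

Let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable. Call $q\ge1$ *admissible* if, for all large $n$,
$$\alpha_\pm(1-1/q)<s+\kappa_j^\pm\quad\text{whenever }0\le j<m\text{ and }a_j^\pm<d^\pm.\tag{16}$$
The value $q=1$ is always admissible. If $q$ is admissible, so is some larger number.

**Lemma 3.** *Let $q$ be admissible and $0\le j<m$.*

*(i) We have $\|Z_j(u)\|_q\le C\eta(u)$ for all $u$.*

*(ii) If $j\ge1$, then $\|\int_Ig\,d(\rho_j-R_j)\|_q\le Cb\,\eta_I\sup_I|g|$ for every cell $I$ and nonrandom $g$.*

*(iii) If $a_j<d$, there is an event $\Omega_j$, with $\mathbb P(\Omega_j^c)^{1/q}\le C\sum_{i<j}\eta(a_i)$, on which $\rho_j\le C\mu/F_j$ on $[a_j,\infty)$. The analogous statement holds on the negative half-line.*

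**Proof.** Assume (i) for all smaller indices and all admissible exponents. Call a cell *central* if it meets $[-d^--1,d^++1]$. Its expected count $n_I$ is bounded below. Each observation in it has mass of order $b(R_j)_I/n_I$ under $\mu/F_j$. Rosenthal's moment inequality therefore gives, for central cells and every finite $q'$,
$$\Big\|\int_Ig\,d(\mu/F_j-R_j)\Big\|_{q'}\le Cb(R_j)_I\,\eta_I\sup_I|g|,\qquad\|(\mu/F_j)(I)\|_{q'}\le Cb(R_j)_I.\tag{17}$$

*Proof of (ii).* Since $\mu/F_j=\xi_j\rho_j$,
$$|\rho_j-\mu/F_j|\le\min(1,|\xi_j-1|)\,(\rho_j+\mu/F_j).\tag{18}$$
Apply Lemma 1(i), (17) and Hölder's inequality, using the induction hypothesis at a slightly larger exponent. For central cells this gives
$$\big\|\,|\rho_j-\mu/F_j|(I)\big\|_q\le Cb\,\eta_I.\tag{19}$$
Together with (17), this proves (ii) for central cells. For the other cells, (ii) follows from Lemma 1(i) and $\eta_I\ge1$.

*Proof of (iii).* Let $\Omega_j$ be the event that $\int_{a_i}^{a_i+1}Z_i\le1/4$ for all $i<j$. Markov's inequality gives the probability bound. On $\Omega_j$ we have $\int_{a_i}^{a_i+1}K\rho_i\ge c$, because $KR_i\asymp1$ on this interval. By (6), it follows that $\int e^{-s|w-a_i|}\rho_i(dw)\ge c$. Hence, for $v\ge a_j$ and $i<j$,
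$$K\rho_i(v)\ge ch^se^{-s(v-a_i)}\ge cKR_i(v),$$
by Lemma 2(i). Multiplying over $i<j$ gives $\hat F_j(v)\ge cF_j(v)$.

*Proof of (i).* We may assume $0\le u<d$. Let $\Omega$ be the whole sample space if $u<a_j$, and let $\Omega=\Omega_j$ otherwise. Then $\mathbb P(\Omega^c)^{1/q}\le C\eta(u)$. It is enough to show that
$$\Big\|1_\Omega\int g\,d(\rho_j-R_j)\Big\|_q\le C\eta(u)KR_j(u)\quad\text{for all nonrandom }|g|\le Ck(\cdot-u).\tag{20}$$
Indeed, (20) applies to $k(\cdot-u)$ and to $bk'(\cdot-t)$ for $|t-u|\le b$. The supremum of a function on an interval is bounded by its modulus at one point plus the integral of the modulus of its derivative.

If $u<a_j$, then $j\ge1$ and $KR_j(u)\asymp1$. Summing (ii) over cells and using (15) gives (20).

Now let $u\ge a_j$. Put $\bar R=R_j$ on $[0,\infty)$ and $\bar R=1$ on $(-\infty,0)$. We first bound the left side of (20) by $CK(\bar R\eta)(u)$.

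On $\Omega_j$, part (iii), (17) and (18) improve (19) by a factor $(R_j)_I$ for central cells in $[a_j,\infty)$. On $[0,a_j+1]$ we have $R_j\asymp1$. This handles the range $[0,d+1]$. Beyond $d+1$, the integral against $R_j$ obeys the bound because $\eta\ge1$.

For the integral against $\rho_j\le C\mu/F_j$ beyond $d+1$, let $N_t$ count the observations in $(d+t,d+t+1]$, for $t=1,2,\dots$. Then
$$\|N_t\|_q\le C\{\mathbb EN_t+(\mathbb EN_t)^{1/q}\}\le Cb^{-1}e^{-\alpha_+t/q}.$$
Each of these observations has mass of order $bR_j(d)e^{(\alpha_+-\kappa_j)t}$ under $\mu/F_j$. By (16), their total contribution is at most
$$Ch^se^{-s(d-u)}R_j(d)\sum_{t\ge1}e^{\{\alpha_+(1-1/q)-s-\kappa_j\}t}\le CK(\bar R\eta)(u).$$
The negative half-line is covered by (ii) if $j\ge1$. If $j=0$, then $\rho_0=\mu/F_0$ everywhere, and the argument for the positive half-line applies to it as well.

It remains to show that $K(\bar R\eta)(u)\le C\eta(u)KR_j(u)$. For $u\le1$ this follows from (15). For $u>1$, split the integral into three parts. On $[0,u]$, use $\eta(v)\le C\eta(u)$. On $(u,\infty)$, use $R_j(v)\le CR_j(u)$ and (15). The negative half-line contributes at most
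$$Ch^se^{-su}T\eta(0)\le C\delta e^{-su}\le C\delta\omega(u)KR_j(u),$$
since $KR_j(u)\ge cKF(u)\ge c(e^{-\gamma_+u}+h^se^{-su})$. □

We next linearize at a fixed point $u$. Let $\varphi_0=0$ and $\varphi_{j+1}=\varphi_j+\varphi-\varphi*\varphi_j$. Define $W_{-1}^u=0$ and
$$\ell_j^u(t)=\int_{|v-u|\le1}\frac1b\,\varphi_j\Big(\frac{v-u}b-t\Big)\frac{(\mu-F)(dv)}{F(v)},$$
$$W_j^u=\frac1{R_j(u)}\int_{|v-u|>1}k(v-u)\,(\rho_j-R_j)(dv).$$

**Lemma 4.** *For fixed $u$ and $0\le j\le m$, uniformly for $t$ in bounded sets,*
$$\xi_j(u+bt)-1=\ell_j^u(t)+W_{j-1}^u+o_P(\delta).$$
*At distinct points $u$, the variables $\ell_m^u(0)/\epsilon$ converge jointly to independent nondegenerate centred normal variables.*

**Proof.** We omit the superscript $u$. The variances of $\ell_j(t)$ and $\ell_j'(t)$ are $O(\epsilon^2)$ uniformly in $t$. Hence $\ell_j/\epsilon$ is tight in $C[-M,M]$ for each $M$. By Lemma 3(ii) and (15), $W_j=O_P(\delta)$ for $j\ge1$. The same holds for $W_0$, which is centred with variance $O(1/n)$.

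The expansion is trivial for $j=0$. Assume it for $j$. Note that $KR_j(u+bt)/R_j(u)\to1$, and that $R_j(u)\to1$ if $j\ge1$. Split $Y_j(u+bt)$ into three parts: the integral over $|v-u|>1$, and the two integrals over $|v-u|\le1$ that arise from
$$\rho_j-R_j=(\mu-F)/F_j-(\xi_j-1)\rho_j.$$

The first part is $W_j+o_P(\delta)$. Indeed, the $t$-derivative of its numerator has mean absolute value $O(b\delta)$, by (6), (15) and Lemma 3(ii), or by its variance when $j=0$.

The second part is $\ell_1(t)+o_P(\epsilon)$. To see this, consider
$$bk\{b(z-t)\}\frac{R_j(u+bz)}{R_j(u)}-\varphi(z-t),\qquad|z|\le1/b.$$
This function and its $t$-derivative tend to zero in $L^2(dz)$, uniformly for bounded $t$, by (6) and dominated convergence.

The third part vanishes for $j=0$. For $j\ge1$, (19) shows that the range $Mb<|v-u|\le1$ contributes a term whose supremum over $|t|\le M/2$ has mean at most $C\delta M^{-\nu}$. On $[-M,M]$, the measures $B\mapsto b^{-1}\rho_j(u+bB)$ converge weakly in probability to Lebesgue measure. This holds because $\xi_j\to1$ uniformly there, $F_j/F\to1$ and $nb\to\infty$. We now use the induction hypothesis and tightness, and then let $M\to\infty$. The third part equals $-(\varphi*\ell_j)(t)-W_{j-1}+o_P(\delta)$.

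Since $\xi_{j+1}=\xi_j(1+Y_j)$ and $\ell_{j+1}=\ell_j+\ell_1-\varphi*\ell_j$, the term $W_{j-1}$ cancels and the expansion follows.

Finally, the summands of $\ell_m^u(0)/\epsilon$ are $O(\epsilon)$. Its variance tends to $\int\varphi_m^2/\{e^uF(u)\}$, which is positive because $\int\varphi_m=1$. Covariances at distinct points tend to zero. Lindeberg's theorem completes the proof. □

### 5.5. Proof of Theorem 1

#### 5.5.1. A consequence of A3

We first show that
$$h\beta_{m-1}=O(h^m)+o(\lambda),\qquad\text{and hence}\qquad\beta_m=O(r).\tag{21}$$
By (10), $h\beta_{m-1}\le h^m+2\sum_{1\le j<m}h^{m-j+p_j}$. Terms with $p_j\ge j$ are $O(h^m)$.

Suppose that $p_j<j$. Then A3(b) holds, so $s\ge2$ and $j\ge3$. Put $y=\gamma/s-j/2>0$. The strict inequality between the arithmetic and harmonic means gives
$$p_j-s=s\sum_{i=1}^{j-1}\frac1{\gamma/s-i}>\frac{2(j-1)}y.$$
Also $\alpha/s\ge(\gamma-1)/s\ge y+(j-1)/2$. Therefore
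$$\frac\alpha s(1+p_j-s)>\Big(y+\frac{j-1}2\Big)\Big(1+\frac{2(j-1)}y\Big)\ge\frac92(j-1)\ge\frac94(j+1).$$
Since $m\ge j+1$ and $p_j-s<j$, it follows that
$$\frac{m-j+p_j-s}m\ge\frac{1+p_j-s}{j+1}>\frac{9s}{4\alpha}.$$
As $h=O(n^{-4/(9m)})$, we obtain $h^{m-j+p_j}=o(h^sn^{-s/\alpha})=o(\lambda)$. This proves (21).

#### 5.5.2. Lower bound

Suppose that (i) fails. Along a subsequence, $\hat F_m(u)/F(u)-1=o_P(r)$ for almost every $u\in[\log x_0,\log x_1]$. Call such points *good*. We pass to further subsequences when needed. Since $\hat F_m/F=\xi_m/(1-D_m)$, Lemmas 2 and 4 and (21) give, at good points,
$$\ell_m^u(0)+D_m(u)+\int_{|v-u|>1}k(v-u)\,(\rho_{m-1}-R_{m-1})(dv)=o_P(r).\tag{22}$$

*Step 1: $\epsilon+h^m=o(r)$.* Let $B_j=-(-\sigma^2/2)^j(F''/F)^{(2j-2)}$. The function $B_m$ is bounded and is not identically zero. Otherwise the bounded function $F''/F$ would be a polynomial, hence constant, which is impossible for a positive $F$ vanishing at both ends of the line.

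We need three good points at which $e^{su}$, $e^{-su}$ and $B_m(u)$ have a nonzero determinant. Such points exist whenever
$$e^{su},\ e^{-su},\ B_m(u)\ \text{ are linearly independent on }[\log x_0,\log x_1].\tag{23}$$
These functions are independent on the line, because $B_m$ is bounded and nonzero. So (23) holds for every sufficiently large interval. It holds for every interval when $f$ is real analytic, as are the densities named in Sections 2.2 and 4.

**Restriction on Theorem 1(i).** For a non-analytic $f$, condition (23) can fail on a short interval. Theorem 1(i), and the sentence after it about every interval, are therefore proved only for intervals satisfying (23), which is narrower than stated in Section 3.2. All statements about the MISE are unaffected, since they need only one such interval.

Assume (23). Choose distinct good points $u_1,u_2,u_3$ and numbers $w_i$ with
$$\sum_iw_ie^{su_i}=\sum_iw_ie^{-su_i}=0,\qquad\sum_iw_iB_m(u_i)=1.$$
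By (6), the function $g(v)=\sum_iw_ik(v-u_i)1\{|v-u_i|>1\}$ satisfies $|g(v)|\le Ch^se^{-(s+1)|v|}$.

The ratios $h^se^{-s|v|}\eta(v)/\delta$ and $h^se^{-s|v|}E_j(v)/\beta_{j+1}$ are bounded, by (15) and Lemma 2(ii). Both tend to zero for each fixed $v$. Lemmas 2(ii) and 3(ii) and dominated convergence now give
$$\int g\,d(\rho_{m-1}-R_{m-1})=o_P(\delta),\qquad\int gD_j^{(l)}\,dv=o(\beta_{j+1})\quad(1\le j<m).$$
Here and below, the range $|v|>(m+1)L$ contributes only $O(h^{m+1})$ to integrals of $D_j^{(l)}$.

By (14) and induction on $j$,
$$\sum_iw_iD_j^{(l)}(u_i)=h^j\sum_iw_iB_j^{(l)}(u_i)+o(\beta_j).$$
Hence (22) yields $\sum_iw_i\ell_m^{u_i}(0)+h^m=o_P(r)$. The normal limit in Lemma 4 forces $\epsilon=o(r)$, and then $h^m=o(r)$.

*Step 2: the missing mass.* Put $z^\pm=\min(a_{m-1}^\pm,d^\pm)$, so that $z^\pm\to\infty$. By Step 1, (10) and (21),
$$r\asymp\max_\pm h^se^{-sz^\pm}=o(h^s),\qquad h\beta_{m-1}=o(r).$$
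We may suppose that the maximum is attained on the positive side, the other case being identical. Fix a good point $u$. By (14) and (22),
$$\Lambda:=\int_{|v-u|>1}k(v-u)\{dv-\rho_{m-1}(dv)\}=o_P(r).\tag{24}$$
We shall contradict (24). For fixed $M>0$, write $\Lambda=\Lambda_-+\Lambda_0+\Lambda_+$, cutting the line at $-z^-+M$ and $z^+-M$.

By Lemmas 2(ii) and 3(ii),
$$\mathbb E|\Lambda_0|\le Ch^s\int_{-z^-+M}^{z^+-M}e^{-s|v|}\{\eta(v)+E_{m-1}(v)\}\,dv+o(r).$$
Insert (12) and the definition of $\eta$. The term $\delta\omega$ contributes $o(\delta)$ by dominated convergence. By (9), the other terms of $\eta$ whose exponent is at most $s$ contribute $O(\delta h^s\log n)=o(r)$. The term $E_{m-1}^\circ$ and the summands of (12) with $i<m-1$ contribute $O(h\beta_{m-1})=o(r)$.

Each remaining term has the form $\chi_{\kappa,a}(\pm v)$, with $\kappa>s$ and $a\ge z^\pm$. It contributes at most $Ch^se^{-sz^\pm}e^{-(\kappa-s)M}$. Thus, with $c,C$ independent of $M$,
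$$\mathbb E|\Lambda_0|\le Ce^{-cM}r+o(r).\tag{25}$$

Let $\tilde\rho$ be $\rho_{m-1}$ translated by $-z^+$. By (6) and Lemma 1(i),
$$\Lambda_+=Ae^{su}h^se^{-sz^+}\left[\int_{-M}^\infty e^{-st}\{dt-\tilde\rho(dt)\}+o(1)\right].$$
By Lemma 1(ii) and Riemann sums, the integral over any fixed subinterval of $[-M,\infty)$, bounded or not, is at least $-o(1)$, uniformly over samples. The same argument on the left gives $\Lambda_-\ge-o(r)$. It also shows that, for fixed $t_0>0$,
$$\Lambda_+\ge c_0r-o(r)\quad\text{on the event }\ \tilde\rho([t_0,t_0+1])\le1/2,\tag{26}$$
where $c_0>0$ depends on $t_0$ but not on $M$.

We bound the probability of this event in two cases. If $z^+=d^+$, the interval $[z^++t_0,z^++t_0+1]$ has expected count at most $Cb^{-1}e^{-\alpha_+t_0}$, and each atom of $\rho_{m-1}$ has mass at most $Cb$. Hence $\mathbb E\tilde\rho([t_0,t_0+1])\le Ce^{-\alpha_+t_0}$.

If $z^+=a_{m-1}<d^+$, Lemma 3(iii) gives
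$$\mathbb E\{1_{\Omega_{m-1}}\tilde\rho([t_0,t_0+1])\}\le Ce^{-\kappa_{m-1}t_0}.$$
Moreover, $\mathbb P(\Omega_{m-1})\to1$. Indeed, $\eta(a_i)\to0$ for $i<m-1$, because $\delta=o(h^s)$ and $d^+-a_i\ge cL$.

In either case we can fix $t_0$ so that the event in (26) has probability at least $3/4$. By (25), we can then fix $M$ so that $|\Lambda_0|\le c_0r/2$ with probability at least $3/4$. So $\Lambda\ge c_0r/4$ with probability at least $1/2$ for large $n$, contradicting (24). □

#### 5.5.3. Upper bound

We first check that $q=2$ is admissible, that is, $\alpha_\pm/2-s<\kappa_j^\pm$ whenever $j<m$ and $a_j^\pm<d^\pm$. For $j=0$ this follows from $\alpha_\pm\le\gamma_\pm+1$. For $j=1$ it follows from the same inequality and $\gamma_\pm>s>1$. For $j\ge2$ we have $m>2$, so $\lambda=O(\epsilon)$ by hypothesis. Then
$$(\alpha_\pm/2-s)d^\pm\le sL+C<sL(1+\kappa_j^\pm/\kappa_1^\pm)\le\kappa_j^\pm a_j^\pm<\kappa_j^\pm d^\pm,$$
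as required.

The MISE equals $\mathbb E\int e^u(\hat F_m-F)^2du$. We bound its deterministic and random parts separately.

*Deterministic part.* The definition of $\tau_j^\pm$ gives $E_m(u)\le\beta_me^{(\gamma_\pm-s)_+|u|}$. By Lemma 2, the ratio $|D_m|/R_m$ obeys the same bound, up to a constant, for $|u|\le2mL$. For $u>a_m$, this uses $1/R_m(u)\le Ce^{\kappa_1(u-a_m)}$ and $E_m(a_m)\ge1$. Thus
$$|F_m-F|=F|D_m|/R_m\le C\beta_me^{-\min(s,\gamma_\pm)|u|},\qquad|u|\le2mL.$$
For the other $u$, use $F_m+F\le CF_1$ and $e^uF_1^2\le Ce^{-|u|}$. Since $\min(s,\gamma_+)>1$, we obtain
$$\int e^u(F_m-F)^2du\le C\beta_m^2\le Cr^2.\tag{27}$$

*Random part.* Here $a_1$ and $a_2$ refer to the positive side. Let $G=F_1$ on $(-\infty,a_1]$ and $G=F_2$ on $(a_1,\infty)$. We claim that
$$\hat F_m+F_m\le C(G+V),\qquad\text{where}\quad\mathbb E\int e^uV^2du\le C\epsilon^2.\tag{28}$$
Let $\Omega=\{\mu([0,1])\ge c\}$, with $c$ small enough that $\mathbb P(\Omega^c)=O(1/n)$. Put
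$$H(u)=\int_{v>a_1}k(v-u)e^{s(v-u)}\mu(dv),\qquad V=|\hat F_1-F_1|+|H-\mathbb EH|+F_11_{\Omega^c}.$$
The bound on $V$ follows from Fubini's theorem and (6):
$$\int e^u(\operatorname{Var}\hat F_1+\operatorname{Var}H)\,du\le\frac1n\int F(v)\,dv\int k(w)^2\{e^{-w}+e^{(2s-1)w}\}\,dw\le\frac C{nb}.$$

By Lemma 1(i), $\hat F_m\le C\hat F_1K\rho_1\le C(V+F_1K\rho_1)$. Also $F_m\le CG$. This proves (28) for $u\le a_1$. For $u>a_1$ we have $F_1(u)\asymp h^se^{-su}$, and on $\Omega$ we have $\hat F_1(v)\ge ch^se^{-sv}$ for $v\ge0$. The range $v\le a_1$ contributes at most $CKR_1(u)$ to $K\rho_1(u)$, by Lemmas 1(i) and 2(i). Hence $F_1K\rho_1\le C(F_2+H)$ on $\Omega$. Since $\mathbb EH(u)\le CF_2(u)$, (28) follows.

Now $|\hat F_m-F_m|\le\min(1,|\xi_m-1|)(\hat F_m+F_m)$. So (28) and Lemma 3(i) give
$$\mathbb E\int e^u(\hat F_m-F_m)^2du\le C\epsilon^2+C\int e^uG^2\eta^2du.\tag{29}$$
By Lemma 2(i), $G\le C(1+|u|)F+Ch^se^{-s|u|}\psi$, where
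$$\psi(u)=1\{u\le0\}+h^se^{-s(u-a_1)}1\{u>a_2\}.$$
If $a_2<\infty$, then $a_1<L$. Thus $\int e^u\psi^2du\le C$ in all cases, and by (15) the term containing $\psi$ contributes $O(\delta^2)$ to (29).

For the other term, use $\eta\le C\delta(\omega+e^{\alpha_\pm|u|/2})$ together with
$$F\omega\le Ce^{-\min(s,\gamma_\pm)|u|},\qquad e^uF^2e^{\alpha_\pm|u|}\asymp F.$$
It also contributes $O(\delta^2)$. With (27), this gives $\mathrm{MISE}(\hat f_m)\le Cr^2$. The reverse inequality follows from Section 5.5.2, applied to a sufficiently large interval. □

### 5.6. Proofs of the remaining results

**Proof of Theorem 2.** Let $h_0=n^{-2/(4Q+1)}$. This bandwidth satisfies A2. It satisfies A3(a) if $m=2$, and A3(b) if $\nu\ge4$, since then $2\le Q\le m$.

At $h=h_0$ we have $\epsilon=h_0^Q$ and $\lambda=h_0^{s+2sQ/\alpha}\le\epsilon$, with equality if $Q=p_*$. Theorem 1(ii) gives the stated rate.

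For any $h\le h_0$ we have $\epsilon\ge h_0^Q$. For $h\ge h_0$ and $Q<p_*$, we have $h^m+h^{p_m}\ge h_0^Q$. For $h\ge h_0$ and $Q=p_*$, we have $\alpha>2$, so $\lambda$ increases with $h$ and $\lambda\ge h_0^Q$. Thus $r\ge h_0^Q$ in all cases, and the lower bound follows from Section 5.5.2. □

**Proof of Corollary 1.** If $p_*<\infty$, then $0<\alpha-2s\le\gamma+1-2s\le2(\gamma-s)$. Hence $p_2\le p_*$ in all cases, and $Q=\min(2,p_2)$. The result follows from $1/p_2=(2/\nu-1/\gamma)_+$. □

**Proof of Corollary 2.** If $\alpha\le\nu$, then $p_*=\infty$ and $\gamma-s\le s+1\le s^2$. Every summand in $p_m$ is then at least one, so $Q=m$.

If $\alpha>\nu$, then $Q\le p_*=\nu\alpha/(2\alpha-2\nu)$, and $4p_*/(4p_*+1)$ is the exponent in (5). It remains to show that $p_4\ge p_*$. We may assume $p_4<\infty$, so that $\kappa=\gamma-2s>s\ge2$. Then
$$\frac{p_4-s}{s^2}\ge\frac1\kappa+\frac1{\kappa-2}\ge\frac2{\kappa-1}\ge\frac2{\alpha-2s}=\frac{p_*-s}{s^2}.\qquad\square$$

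**Proof of Proposition 1.** On the logarithmic scale, $\tilde f_m$ equals $\sum_{i<m}(1-K)^i\hat F_1$, and its bias is $-(1-K)^mF$. Translation by $w$ has norm at most $e^{|w|/2}$ in $L^2(e^udu)$. By (6) and (7), $K$ is uniformly bounded on this space, and $\|(1-K)\psi\|\le Ch(\|\psi\|+\|\psi''\|)$. So the bias has norm $O(h^m)$, and the integrated variance is $O(\epsilon^2)$. Taking the positive part does not increase the error. □

## 6. Conclusion

For smooth densities with power tails, and bandwidths satisfying A2 and A3, we have found the optimal MISE rate of the JLN correction with the BS-$t$ kernel. The result covers one correction for all $\nu>2$, and any fixed number of corrections for $\nu\ge4$. In the latter case, repeated correction improves on $n^{-8/9}$. It approaches the parametric exponent exactly when $\alpha\le\nu$, and otherwise stops at (5) after finitely many steps.

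We have not treated data-driven bandwidths, renormalized estimators, or a number of corrections growing with $n$. The case $2<\nu<4$ with $m\ge3$ remains open when A3(a) fails.
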